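# Superlinear Sensitivity-Based Distributed Programming for Arbitrary Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity-based distributed programming (SBDP) solves non-convex nonlinear programs over a network by exchanging only iterates and gradients between neighbors. It is known to converge linearly for weak couplings and quadratically if the Jacobian of its iteration vanishes. A later variant admits strong couplings at a linear rate. This paper obtains superlinear convergence for every coupling, with the local problems and the communication of SBDP unchanged. Each agent periodically extrapolates its own iterates, which squares the network-wide error in a fixed number of iterations even if SBDP itself is unstable. With stabilized local problems, the same holds under a second-order condition alone, without strict complementarity or any constraint qualification. Two lower bounds show that the resulting doubly logarithmic complexity is optimal up to a factor of about two for long chains of scalar agents, and up to a logarithm of the dimension for two agents that use gradients and local minimizations.

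## I. Introduction

Optimization problems in power systems, distributed model predictive control and machine learning often consist of subsystems that interact along a graph. Distributed algorithms exploit this structure, and their running time is frequently dominated by communication. It is therefore important to know how fast a method can converge when only neighbors exchange short messages.

Fast local convergence is usually obtained by distributing a Newton-type method. ALADIN [4] converges quadratically on non-convex problems but solves a central quadratic program. Bi-level schemes [5], [6] replace the central step by inner iterations, which need network-wide sums or increasingly accurate inner solutions. The Newton methods of [7] converge superlinearly by spreading gradient and Hessian information over the whole network.

Sensitivity-based methods [8] need none of this. Pierer von Esch, Völz and Graichen [1] developed SBDP for general nonlinear programs (NLPs). They assume strict complementary slackness (SCS), together with the second-order sufficient condition (SOSC) and the linear independence constraint qualification (LICQ) for both the central and the local problems. With $J$ the Jacobian of the iteration at the solution, their main result [1, Thm. 1] gives local linear convergence if $\|J\|_2<1$ and quadratic convergence if $J=0$. Their subsequent method SBDP+ [2] removes the condition on $J$ by a transformed update with a small step size. Its guaranteed rate is linear, and it still requires SCS and both forms of LICQ; see also the survey [3].

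A second line of work concerns extrapolation, which goes back to Aitken and Shanks [9]. Restarted vector extrapolation converges quadratically under nondegeneracy hypotheses on the iterates [10], [11], and adaptive Anderson acceleration can converge superlinearly [12]. These methods combine information from all coordinates, which in a network requires aggregation. Purely local extrapolation is known for *linear* iterations, where a node can compute the limit exactly from its own history [13]–[15]. That computation rests on the rank of a Hankel matrix and can break down under arbitrarily small nonlinear perturbations.

This paper shows that local extrapolation becomes reliable for SBDP once its coefficients are bounded. Controlling the coefficients is an idea from regularized and constrained Anderson acceleration [16], [17]. The difficulty here is that each agent sees only its own coordinates, so different agents compute different coefficients. We handle this with a commutation argument that is used for adaptive filters in statistics [18]. The contributions are the following:

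- Under exactly the regularity assumptions of [1], and with no condition on $J$, locally extrapolated SBDP converges quadratically over cycles of fixed length. It uses no additional messages (Theorem 1).
- With stabilized local problems, the same rate holds under the central SOSC alone. SCS, both forms of LICQ and the local SOSC are dropped, and the multipliers need not be unique (Theorem 2).
- The order per iteration approaches one as the problem grows. We prove that this is unavoidable, both in the diameter of the graph and in the dimension (Theorem 3).

Section II states the problem and Section III presents the algorithms. Section IV analyzes their convergence, Section V gives the lower bounds, and Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\mathcal B_r(v)$ for the closed ball in this norm. The sum norm and the Euclidean norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. The components or rows of $v$ with indices in $\mathcal I$ form $[v]_{\mathcal I}$, and $[v_i]_{i\in\mathcal V}$ denotes stacking. A vector $c=(c_0,\dots,c_m)$ is identified with the polynomial $c(z)=\sum_jc_jz^j$.

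## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected, undirected graph with $M$ agents, and let $\mathcal N_i$ be the set of neighbors of agent $i$. As in [1], the central NLP is

$$
\min_x\ \sum_{i\in\mathcal V}f_i(x_i,x_{\mathcal N_i})\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i})=0,\quad h_i(x_i,x_{\mathcal N_i})\le0,\quad i\in\mathcal V. \tag{1}
$$

Agent $i$ owns $x_i\in\mathbb R^{n_i}$, and $x=[x_i]_{i\in\mathcal V}\in\mathbb R^n$. All functions are three times continuously differentiable. The stacked constraints are $g$ and $h$. The local and central Lagrangians are

$$
L_i=f_i+\lambda_i^\top g_i+\mu_i^\top h_i,\qquad L=\sum_{i\in\mathcal V}L_i. \tag{2}
$$

The primal-dual variables of agent $i$ are $p_i=(x_i,\lambda_i,\mu_i)$, and $p=[p_i]_{i\in\mathcal V}\in\mathbb R^{n_p}$.

## III. Distributed Sensitivity-Based Solution

We first add an extrapolation step to SBDP and then adapt the local problems to degenerate NLPs.

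### A. Extrapolated SBDP for regular problems

In iteration $q$ of SBDP [1], agent $i$ computes a primal-dual solution $p_i^q$ of

$$
\begin{aligned}
\min_{x_i}\quad&f_i(x_i,x_{\mathcal N_i}^{q-1})+\sum_{j\in\mathcal N_i}(\nabla_{x_i}L_j^{q-1})^\top(x_i-x_i^{q-1})\\
\text{s.t.}\quad&g_i(x_i,x_{\mathcal N_i}^{q-1})=0,\qquad h_i(x_i,x_{\mathcal N_i}^{q-1})\le0,
\end{aligned}\tag{3}
$$

where the sensitivities $\nabla_{x_i}L_j^{q-1}$ are evaluated at $p^{q-1}$.

We group the iterations into cycles $s=0,1,\dots$ of length $2m$, where $m\ge1$ is called the window. We also choose bounds $R_s$ with

$$
1\le R_s\le R_{s+1}\le2R_s, \tag{4}
$$

for instance a constant or $R_s=s+1$, and define

$$
\mathcal C_R:=\{c\in\mathbb R^{m+1}:\ c(1)=1,\ \|c\|_1\le R\}.
$$

Cycle $s$ starts from $y^0=p^{2ms}$ and produces the SBDP iterates $y^1,\dots,y^{2m}$. Each agent then picks any

$$
c_i\in\operatorname*{arg\,min}_{c\in\mathcal C_{R_s}}\ \max_{0\le k<m}\Big\|\sum_{j=0}^mc_j\,(y_i^{k+j+1}-y_i^{k+j})\Big\| \tag{5}
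$$

and replaces its last iterate by

$$
p_i^{2m(s+1)}=\sum_{j=0}^mc_{i,j}\,y_i^{m+j}. \tag{6}
$$

Problem (5) is a linear program in $O(m)$ variables that involves only the agent's own history.

**Algorithm 1** (Extrapolated SBDP for agent $i$)

*Initialize $p_i^0$, send $x_i^0$ to the neighbors and set $q\leftarrow1$.*

1. Send $\nabla_{x_j}L_i^{q-1}$ to each $j\in\mathcal N_i$.
2. Compute $p_i^q$ by solving (3) to local optimality.
3. If $q=2m(s+1)$ for some $s$, overwrite $p_i^q$ according to (5) and (6).
4. Send $x_i^q$ to the neighbors and return to Step 1 with $q\leftarrow q+1$.

Without Step 3, this is [1, Alg. 1]. If all functions are neighbor-affine, meaning sums of terms that each involve $x_i$ and at most one $x_j$, the agents can evaluate the sensitivities themselves [1, Alg. 2]. Step 1 is then omitted and the multipliers are sent in Step 4, so that an iteration takes one communication round.

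**Remark 1.** The bound on $\|c\|_1$ is essential. Consider the iteration $(u,v)\mapsto(2u,\,2v+u^2)$ with $m=1$. Without the bound, the owner of $v$ obtains Aitken's value $v-(v+u^2)^2/(v+4u^2)$, which is unbounded on every neighborhood of the fixed point.

**Example 1.** Consider the following non-convex variant of [2, Ex. 1], in which $\alpha\ne0$ and the constraint belongs to agent 1:

$$
\min\ \tfrac12x_1^2+\tfrac12x_2^2\quad\text{s.t.}\quad x_1+\alpha x_2+x_2^2=0. \tag{7}
$$

An SBDP iteration maps $(x_1,\lambda_1,x_2)$ to

$$
\big(-\alpha x_2-x_2^2,\ \ \alpha x_2+x_2^2,\ \ -\lambda_1(\alpha+2x_2)\big).
$$

Its Jacobian at the solution $p^*=0$ has the eigenvalues $0$ and $\pm\mathrm i\alpha$. Hence SBDP is unstable for $|\alpha|>1$.

### B. Extrapolated SBDP for degenerate problems

Without constraint qualifications, (3) can be infeasible arbitrarily close to a solution. We use two devices from centralized degenerate programming: reduction to equality constraints after identifying the active set [19], and dual stabilization [20].

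Fix $\tau>0$, $\beta>0$ and $\rho\ge0$. At initialization, agent $i$ forms the index sets

$$
\mathcal W_i=\{k:[\mu_i^0]_k>\tau\},\qquad\mathcal P_i=\{k\notin\mathcal W_i:[h_i(x_i^0,x_{\mathcal N_i}^0)]_k\ge-\tau\}. \tag{8}
$$

The inequalities in $\mathcal W_i$ are treated as equalities, those in $\mathcal P_i$ are penalized, and the others are ignored. Accordingly, let

$$
\tilde g_i=\begin{bmatrix}g_i\\ [h_i]_{\mathcal W_i}\end{bmatrix},\qquad\nu_i=\begin{bmatrix}\lambda_i\\ [\mu_i]_{\mathcal W_i}\end{bmatrix},\qquad\tilde L_i=f_i+\nu_i^\top\tilde g_i+\frac\beta2\big\|[h_i]_{\mathcal P_i}\big\|_2^2.
$$

The inequality multipliers outside $\mathcal W_i$ are set to zero and stay there, so we identify $p_i$ with $(x_i,\nu_i)$. This prevents weakly active constraints from acquiring negative multipliers in the limit. In iteration $q$, agent $i$ computes a local minimizer $x_i^q$ of the unconstrained cost

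$$
\begin{aligned}
&\tilde L_i(x_i,\nu_i^{q-1},x_{\mathcal N_i}^{q-1})+\sum_{j\in\mathcal N_i}(\nabla_{x_i}\tilde L_j^{q-1})^\top(x_i-x_i^{q-1})\\
&\qquad+\frac\rho2\|x_i-x_i^{q-1}\|_2^2+\frac\beta2\|\tilde g_i(x_i,x_{\mathcal N_i}^{q-1})\|_2^2
\end{aligned}\tag{9}
$$

and sets

$$
\nu_i^q=\nu_i^{q-1}+\beta\,\tilde g_i(x_i^q,x_{\mathcal N_i}^{q-1}). \tag{10}
$$

**Algorithm 2** (Stabilized extrapolated SBDP for agent $i$)

1. Initialize $p_i^0$, send $x_i^0$ to the neighbors and form the sets (8).
2. Run the loop of Algorithm 1 with $\tilde L_i$ in Step 1 and with (9), (10) in Step 2.

The number and size of the messages are those of [1, Alg. 1].

## IV. Algorithmic Analysis

We first state the assumptions and derive the spectral property that replaces contraction. We then prove convergence for regular and for degenerate problems.

### A. Central and local optimality conditions

Let $p^*$ be a Karush-Kuhn-Tucker (KKT) point of (1). Let $\mathcal A$ and $\mathcal A_i$ index the active inequalities of the network and of agent $i$. All derivatives in the following assumptions are evaluated at $p^*$.

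**Assumption 1** (central SOSC). The matrix $H:=\nabla_{xx}^2L$ is positive definite on $\{\xi:\nabla g\,\xi=0,\ [\nabla h]_{\mathcal A}\,\xi=0\}$.

**Assumption 2** (regularity).

i) SCS holds, that is, $[\mu^*]_k>0$ for $k\in\mathcal A$.

ii) The rows of $\nabla g$ and $[\nabla h]_{\mathcal A}$ are jointly linearly independent.

iii) For each $i$, the rows of $\nabla_{x_i}g_i$ and $[\nabla_{x_i}h_i]_{\mathcal A_i}$ are jointly linearly independent, and $\nabla^2_{x_ix_i}L_i$ is positive definite on their common null space.

Together, these are exactly [1, Ass. 1 and 2]. Without SCS, Assumption 1 is weaker than the usual SOSC on the critical cone. As in [1], the local solver is understood to return the locally unique solution near $p_i^*$.

With $p$ the old and $p'$ the new iterate, the equalities in the KKT conditions of (3) read

$$
\hat F(p',p):=\begin{bmatrix}\nabla_{x_i}L_i(p_i',x_{\mathcal N_i})+\sum_{j\in\mathcal N_i}\nabla_{x_i}L_j(p_j,x_{\mathcal N_j})\\ g_i(x_i',x_{\mathcal N_i})\\ \operatorname{diag}(\mu_i')\,h_i(x_i',x_{\mathcal N_i})\end{bmatrix}_{i\in\mathcal V}=0.
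$$

The central KKT equalities are $F(p):=\hat F(p,p)=0$.

**Lemma 1.** *Under Assumptions 1 and 2, the SBDP iteration is given near $p^*$ by a twice continuously differentiable map $\Phi$ with $\Phi(p^*)=p^*$. The number $1$ is not an eigenvalue of $J:=\nabla\Phi(p^*)$.*

*Proof.* We apply the basic sensitivity theorem [21, Thm. 3.2.2] to (3), as in [1, Lemmas 1–3]. It shows that $G:=\nabla_{p'}\hat F(p^*,p^*)$ is nonsingular. It also shows that the implicit function defined by $\hat F(\Phi(p),p)=0$ and $\Phi(p^*)=p^*$ yields the locally unique solutions of (3). Since $\hat F$ is twice continuously differentiable, so is $\Phi$. Implicit differentiation gives

$$
G(I-J)=\nabla F(p^*). \tag{11}
$$

Let $(\xi,\eta,\zeta)$, ordered like $(x,\lambda,\mu)$, lie in the kernel of $\nabla F(p^*)$. The constraint rows and SCS give $\nabla g\,\xi=0$, $[\nabla h]_{\mathcal A}\xi=0$ and $[\zeta]_k=0$ for $k\notin\mathcal A$. Multiplying the stationarity rows by $\xi^\top$ then gives $\xi^\top H\xi=0$, so $\xi=0$. By Assumption 2 ii), also $\eta=0$ and $\zeta=0$. Hence $I-J$ is nonsingular. ∎

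Let $\pi$ be the minimal polynomial of $J$. Since $\pi(1)\ne0$, we may define

$$
d:=\deg\pi\le\min\{n_p,\ 1+\operatorname{rank}J\},\qquad R^*:=\frac{\|\pi\|_1}{|\pi(1)|}. \tag{12}
$$

Variables that enter neither a neighbor's problem nor a sensitivity do not contribute to the rank of $J$.

### B. Local convergence

The coefficients of $\pi/\pi(1)$ would cancel the first-order error of all agents. No agent knows them, and the vectors $c_i$ need not approximate them. The next lemma shows that their existence is enough.

**Lemma 2.** *Suppose that some $a\in\mathcal C_{R_s}$, some vector $\bar y$ and some $\eta\ge0$ satisfy*

$$
\Big\|\sum_{j=0}^ma_j(y^{k+j}-\bar y)\Big\|\le\eta,\qquad k=0,\dots,m. \tag{13}
$$

*Then every choice of minimizers in (5) gives $\|p^{2m(s+1)}-\bar y\|\le(2m+1)R_s\eta$.*

*Proof.* Fix an agent $i$ and put $z_k:=\sum_jc_{i,j}(y_i^{k+j}-\bar y_i)$ for $k=0,\dots,m$. We have to bound $z_m$.

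Subtracting consecutive sums in (13) shows that the objective of (5) is at most $2\eta$ at $a$. By optimality of $c_i$, we get $\|z_{k+1}-z_k\|\le2\eta$ for $k<m$, and thus $\|z_m-z_k\|\le2m\eta$. Exchanging the order of summation gives

$$
\Big\|\sum_ka_kz_k\Big\|=\Big\|\sum_jc_{i,j}\sum_ka_k(y_i^{j+k}-\bar y_i)\Big\|\le R_s\eta.
$$

Since $a(1)=1$, we have $z_m=\sum_ka_kz_k+\sum_ka_k(z_m-z_k)$. Hence $\|z_m\|\le R_s\eta+2mR_s\eta$. ∎

To treat both algorithms together, we allow an affine set of fixed points.

**Lemma 3.** *Let $\Phi$ be defined on $\mathcal B_{r_1}(p^*)$ with $r_1>0$, let $\mathcal Z$ be a subspace, and put $\mathcal S:=p^*+\mathcal Z$. Suppose there are $\ell>0$ and $\bar R\ge1$ such that each $\bar p\in\mathcal S\cap\mathcal B_{r_1}(p^*)$ admits a matrix $\bar J$ with $\|\bar J\|\le\ell$ and some $a\in\mathcal C_{\bar R}$ satisfying*

$$
\|\Phi(p)-\bar p-\bar J(p-\bar p)\|\le\ell\|p-\bar p\|^2\quad\text{for }p\in\mathcal B_{r_1}(p^*), \tag{14}
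$$

$$
\bar Jz=z\quad\text{for }z\in\mathcal Z,\qquad\operatorname{range}a(\bar J)\subset\mathcal Z. \tag{15}
$$

*Apply (5) and (6) to the iteration of $\Phi$, and let $R_s\ge\bar R$ for some $s$. Then for every $\delta>0$ there are $r,C,C_1>0$ and $\vartheta\in(0,1)$ such that, for $p^0\in\mathcal B_r(p^*)$, the iterates stay in $\mathcal B_\delta(p^*)$ and converge to some $p^\infty\in\mathcal S$ with*

$$
\|p^q-p^\infty\|\le C\,\vartheta^{\,2^{q/(2m)}},\qquad q\ge0. \tag{16}
$$

*Moreover, the distances $e_s:=\operatorname{dist}(p^{2ms},\mathcal S)$ satisfy*

$$
e_{s+1}\le C_1R_se_s^2\quad\text{whenever }R_s\ge\bar R. \tag{17}
$$

*Proof.* See Appendix A. ∎

The main result follows from Lemmas 1 and 3.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $m\ge d$, and let $R_s\ge R^*$ for some $s$. Then there is $r>0$ such that, for every $p^0\in\mathcal B_r(p^*)$, Algorithm 1 is well defined and converges to $p^*$. Moreover:*

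*i) There are $C>0$ and $\vartheta\in(0,1)$ such that $\|p^q-p^*\|\le C\vartheta^{\,2^{q/(2m)}}$ for all $q$. Thus the R-order per iteration is at least $2^{1/(2m)}>1$.*

*ii) If $R_s$ is constant, the cycles converge Q-quadratically: there is $\tilde C$ such that*

$$
\|p^{2m(s+1)}-p^*\|\le\tilde C\,\|p^{2ms}-p^*\|^2\quad\text{for all }s.
$$

*Proof.* Apply Lemma 3 with $\mathcal Z=\{0\}$, $\bar J=J$, $a=\pi/\pi(1)$ and $\bar R=R^*$. Condition (14) follows from Lemma 1 and Taylor's theorem. Condition (15) holds because $\pi(J)=0$. ∎

The choice $m=n_p$ and $R_s=s+1$ meets the hypotheses for every regular problem, so only a bound on the dimension has to be known. As $\varepsilon\to0$, accuracy $\varepsilon$ is reached after

$$
2m\log_2\log(1/\varepsilon)+O(1) \tag{18}
$$

iterations. The linear rates in [1] and [2] give $O(\log(1/\varepsilon))$ iterations. In the special case $J=0$, plain SBDP is already quadratic and needs no extrapolation.

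The radius obtained in the proof can be exponentially small in $m$, and $d$ can be large. The following corollary addresses these two points.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $R_s\equiv R$.*

*i) Suppose that SBDP is well defined from every $p\in\mathcal B_{r_0}(p^*)$, with $\|\Phi^k(p)-p^*\|\le C_0\kappa^k\|p-p^*\|$ for all $k$ and some $\kappa\in(0,1)$. If $R\ge R^*$, $m\ge d$ and $RC_0\kappa^m<1$, then Algorithm 1 converges from all of $\mathcal B_{r_0}(p^*)$, eventually at the rates of Theorem 1.*

*ii) Suppose that $V^{-1}JV$ is diagonal, and let $\zeta_1,\dots,\zeta_{d_0}$ be the distinct eigenvalues of modulus greater than some $\theta\in(0,1)$. If $m\ge d_0$,*

$$
R\ge\prod_{l=1}^{d_0}\frac{1+|\zeta_l|}{|1-\zeta_l|}\qquad\text{and}\qquad\gamma:=(2m+1)R^2\|V\|\|V^{-1}\|\,\theta^{m-d_0}<1,
$$

*then Algorithm 1 converges locally at least linearly, even if $m<d$.*

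*Proof.* Let $e_s=\|p^{2ms}-p^*\|$. In case i), (6) gives $e_{s+1}\le RC_0\kappa^me_s$. The starting points of the cycles therefore remain in $\mathcal B_{r_0}(p^*)$ and enter the ball of Theorem 1.

In case ii), let $a(z)=z^{m-d_0}\prod_l(z-\zeta_l)/(1-\zeta_l)$. This real polynomial lies in $\mathcal C_R$, vanishes at each $\zeta_l$, and is bounded by $R\theta^{m-d_0}$ for $|z|\le\theta$. By the linearization estimate (20) in Appendix A, which uses only (14), condition (13) holds with $\bar y=p^*$ and

$$
\eta=R\|V\|\|V^{-1}\|\theta^{m-d_0}e_s+O(e_s^2).
$$

Lemma 2 gives $e_{s+1}\le(\gamma+O(e_s))e_s$. ∎

**Remark 2.** Discretized optimal control problems are instances of (1). The guarantee in [1, Thm. 2] requires a sufficiently short prediction horizon. Theorem 1 applies to every horizon at which Assumptions 1 and 2 hold.

**Example 1 (cont.).** For (7), we have $\pi(z)=z^3+\alpha^2z$, so $d=3$ and $R^*=1$. With $m=3$ and $R_s\equiv1$, Algorithm 1 converges locally and quadratically over cycles of six iterations, however large $|\alpha|$ is.

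### C. Local convergence for degenerate problems

We now drop Assumption 2. Let $\bar\tau$ be the smallest nonzero number among the $[\mu^*]_k$ and $|[h(x^*)]_k|$, or $\infty$ if there is none. Let $A$ be the Jacobian at $x^*$ of all equalities and of the inequalities with $[\mu^*]_k>0$.

**Theorem 2.** *Let the KKT point $p^*$ satisfy Assumption 1. Choose $\tau\in(0,\bar\tau)$, choose $\rho$ such that $\nabla^2_{x_ix_i}L_i(p^*)+\rho I\succ0$ for all $i$, and let $m\ge n+\operatorname{rank}A$. Then for every $\beta>0$, with at most $n$ exceptions, there is $\bar R$ with the following property.*

*If $R_s\ge\bar R$ for some $s$, there is $r>0$ such that, for every $p^0\in\mathcal B_r(p^*)$, Algorithm 2 is well defined and converges to a KKT point $p^\infty$ of (1) with $x^\infty=x^*$. The rates (16) and (17) hold with $\mathcal S=\{x^*\}\times(\nu^*+\ker A^\top)$. Under SCS, no value of $\beta$ is excluded.*

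*Proof.* See Appendix B. ∎

The window $m=2n$ always suffices, regardless of the number of constraints. Like the step size and the penalty parameter of SBDP+, the parameters $\tau$ and $\rho$ must be small and large enough, respectively, and $r$ depends on them.

**Example 1 (cont.).** Give agent 2 the additional constraint $x_1x_2\le0$, whose gradient vanishes at the solution. The set of multipliers is now unbounded, and $p^*=0$ violates all three parts of Assumption 2. Since $H=I$, Theorem 2 still applies.

## V. Limits on the Order of Convergence

The factor $2m$ in (18) grows with the problem. This section shows that such growth is unavoidable, even for unconstrained and strongly convex problems. We call a function *admissible* if it is three times continuously differentiable and its derivatives of orders zero to three are bounded by $1/4$ in the Euclidean operator norm.

### A. Problem classes

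*Class I (long networks).* Let $\mathcal G$ have diameter $D\ge1$, and label a shortest path between two agents at distance $D$ by $0,\dots,D$. All variables are scalar, and the total cost is

$$
f(x)=\frac12\|x\|_2^2-\frac18\sum_{i=0}^{D-1}x_ix_{i+1}+\varphi_0(x_0)+\varphi_D(x_D).
$$

Each coupling term is shared equally by its two agents. The functions $\varphi_0$ and $\varphi_D$ are admissible, and everything else is known to all agents.

A *protocol* is a deterministic algorithm that proceeds in rounds. In round $q$, each agent $i\in\{0,D\}$ makes at most $Q$ queries to $\varphi_i$, where $Q$ is fixed. Every agent then outputs an estimate $x_i^q$ and sends arbitrary messages to its neighbors. A query either names a point $t$, or names $\rho\ge0$ and $b$ and obtains the minimizer $t$ of $\varphi_i(t)+\frac{1+\rho}2t^2+bt$. In both cases, it returns $\varphi_i$ and its first three derivatives at $t$.

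*Class II (large subsystems).* There are two agents with $n_1=n_2=3N+1$, where $N\ge1$, and

$$
f_i=\tfrac12\|x_i\|_2^2+\tfrac12\varphi(x_1,x_2)
$$

with an admissible $\varphi$. A *method* is a deterministic sequence of adaptively chosen queries and may be centrally coordinated. A gradient query names $x$ and returns $\varphi(x)$ and $\nabla\varphi(x)$. A minimization query names $i$, the other block $x_j$, a number $\rho\ge0$ and a vector $b$. It returns the minimizer $x_i$ of $f_i+\frac\rho2\|x_i\|_2^2+b^\top x_i$. The point $(x_1,x_2)$ of the $q$-th query is denoted by $x^q$, and outputs count as gradient queries.

Both classes are neighbor-affine and satisfy Assumptions 1 and 2. An iteration of Algorithm 1 costs one round in Class I and three queries in Class II.

### B. Lower bounds

**Theorem 3.** *For every $r>0$, the following holds.*

*i) For every protocol, there are an instance of Class I with $\|x^*\|\le r$ and a constant $C$ such that*

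$$
\|x^q-x^*\|\ge\exp\big(-C\,2^{q/D}\big)\quad\text{for all }q\ge1.
$$

*ii) For every method, there are an instance of Class II with $\|x^*\|\le r$ and a constant $C$ such that*

$$
\|x^q-x^*\|\ge\exp\big(-C\,(2N+2)^{q/N}\big)\quad\text{for all }q\ge1.
$$

*Proof.* See Appendix C. ∎

Since $r$ is arbitrary, these bounds persist however close the initial guess $0$ is to the solution.

To compare them with (18), note that in both classes the local Hessians are at least $\frac34I$ and the stacked local gradients are $\frac14$-Lipschitz in the previous iterate. SBDP therefore contracts Euclidean distances by a factor of at most $1/3$, which gives $R^*\le2^n$. Corollary 1 i) applies on every ball with $m=n$, $R=2^n$ and $C_0=\sqrt n$.

On a path of $M$ agents, Algorithm 1 thus needs at most $2M\log_2\log(1/\varepsilon)+O(1)$ rounds. Every protocol needs $(M-1)\log_2\log(1/\varepsilon)-O(1)$ rounds on some instance, even with unbounded messages and higher derivatives. In Class II, Algorithm 1 needs $O(n\log\log(1/\varepsilon))$ queries as $\varepsilon\to0$, whereas every method needs $\Omega\big((n/\log n)\log\log(1/\varepsilon)\big)$.

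## VI. Conclusion

The convergence of SBDP requires a stable iteration. After a local extrapolation step is added, it suffices that $1$ is not an eigenvalue of the Jacobian, and the standard regularity assumptions already guarantee this. The resulting method converges superlinearly for every coupling without additional communication. A stabilized version needs only the central SOSC. The complexity is within a constant or logarithmic factor of the optimum on two problem classes.

The guarantees are local and assume exact arithmetic and exact local solutions. Since $R^*$ can grow exponentially with $d$, long windows may require high precision, and no claim about floating-point performance is made. The optimal order on general graphs with messages of bounded size remains open.

## Appendix

### A. Proof of Lemma 3

We may assume $\delta\le r_1$. Put

$$
\Lambda:=\max\{1,\ \ell(1+2r_1)\},\qquad\Gamma:=\Lambda^{2m},\qquad r_2:=\frac\delta{2+\Gamma}.
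$$

Then $\|\bar J\|\le\Lambda$, and (14) gives $\|\Phi(p)-\bar p\|\le\Lambda\|p-\bar p\|$. Write $v^s:=p^{2ms}$.

*One cycle.* Let $v^s\in\mathcal B_{r_2}(p^*)$, and let $\bar p\in\mathcal S$ be nearest to $v^s$. Then $e_s\le r_2$ and $\|\bar p-p^*\|\le2r_2$. By induction on $k\le2m$,

$$
\|y^k-\bar p\|\le\Lambda^ke_s,\qquad y^k\in\mathcal B_\delta(p^*). \tag{19}
$$

Accumulating the remainders in (14) gives

$$
\|y^k-\bar p-\bar J^k(v^s-\bar p)\|\le\sum_{j<k}\Lambda^{k-1-j}\,\ell\,\Lambda^{2j}e_s^2\le2m\ell\Gamma^2e_s^2. \tag{20}
$$

By (6) and (19), $\|v^{s+1}-\bar p\|\le R_s\Gamma e_s$. Consequently,

$$
\|v^{s+1}-v^s\|\le2\Gamma R_se_s,\qquad\|y^k-v^s\|\le2\Gamma R_se_s. \tag{21}
$$

Now let $R_s\ge\bar R$, and put $\bar y:=\bar p+a(\bar J)(v^s-\bar p)$. By (15), $\bar y\in\mathcal S$ and $\bar J^ka(\bar J)=a(\bar J)$. Therefore

$$
\sum_ja_j(y^{k+j}-\bar y)=\sum_ja_j\big(y^{k+j}-\bar p-\bar J^{k+j}(v^s-\bar p)\big).
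$$

By (20), condition (13) holds with $\eta=2m\ell\Gamma^2\bar Re_s^2$. Lemma 2 gives (17) with $C_1:=2m(2m+1)\ell\Gamma^2\bar R$.

*All cycles.* Let $s_0$ be the first index with $R_{s_0}\ge\bar R$. Put $\sigma_s:=2C_1R_se_s$ and $C_2:=\Gamma/C_1$, so that both bounds in (21) equal $C_2\sigma_s$. By (21), a cycle increases $\|v^s-p^*\|$ by a factor of at most $1+2\Gamma R_s$. We can therefore choose $r$ so small that

$$
v^0,\dots,v^{s_0}\in\mathcal B_{r_2/2}(p^*),\qquad\sigma_{s_0}\le\min\Big\{\frac12,\ \frac{r_2}{4C_2}\Big\}.
$$

For $s\ge s_0$, and as long as $v^s\in\mathcal B_{r_2}(p^*)$, (4) and (17) give $\sigma_{s+1}\le\sigma_s^2\le\sigma_s/2$. The total displacement from $v^{s_0}$ is then at most $2C_2\sigma_{s_0}\le r_2/2$. By induction, all $v^s$ lie in $\mathcal B_{r_2}(p^*)$, and all iterates lie in $\mathcal B_\delta(p^*)$.

The sequence $(v^s)$ is Cauchy, and its limit $p^\infty$ lies in $\mathcal S$ because $e_s\to0$. For $s\ge s_0$ and $2ms\le q<2m(s+1)$,

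$$
\|p^q-p^\infty\|\le3C_2\sigma_s\le3C_2\,2^{-2^{s-s_0}}.
$$

This gives (16) with $\vartheta=2^{-2^{-s_0-1}}$, after enlarging $C$ to cover the first $s_0$ cycles. ∎

### B. Proof of Theorem 2

*Index sets.* Since $0<\tau<\bar\tau$, continuity shows that the sets (8) are the same for all $p^0$ near $p^*$. The sets $\mathcal W_i$ contain exactly the indices with a positive multiplier at $p^*$, and the sets $\mathcal P_i$ contain the remaining active indices. Let $B$ be the Jacobian at $x^*$ of the penalized constraints.

These constraints vanish at $x^*$. Hence $\tilde L:=\sum_i\tilde L_i$ is stationary at $p^*$, and its Hessian there, in the ordering $(x,\nu)$, is

$$
K=\begin{bmatrix}H+\beta B^\top B&A^\top\\ A&0\end{bmatrix}.
$$

Put $\mathcal Z:=\{0\}\times\ker A^\top$. Every point of $\mathcal S=p^*+\mathcal Z$ is stationary for $\tilde L$.

*The kernel of $K$.* Let the columns of $Y$ be a basis of $\ker A$, and consider

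$$
\Delta(\beta):=\det\big(Y^\top(H+\beta B^\top B)Y\big),
$$

with $\Delta:=1$ if $\ker A=\{0\}$. This polynomial has degree at most $n$.

We show that $\Delta(\mathrm i)\ne0$. Suppose that $Y^\top(H+\mathrm iB^\top B)Yw=0$ for a complex vector $w$, and put $\xi=Yw$. Multiplying by $\bar w^\top$ and separating real and imaginary parts gives $\bar\xi^\top H\xi=0$ and $B\xi=0$. The real and imaginary parts of $\xi$ lie in $\ker A\cap\ker B$, where $H$ is positive definite by Assumption 1. Hence $w=0$.

It follows that $\Delta$ has at most $n$ roots, and we exclude these values of $\beta$. Under SCS, $B$ is empty, so $\Delta$ is constant and has no roots. If $K(\xi,\eta)=0$, then $\xi\in\ker A$ and $Y^\top(H+\beta B^\top B)\xi=0$, so $\xi=0$ and $A^\top\eta=0$. Thus $\ker K=\mathcal Z$.

*The iteration map.* Stationarity of (9) and the update (10) are equivalent to

$$
\begin{aligned}
0&=\nabla_{x_i}\tilde L_i(x_i',\nu_i',x_{\mathcal N_i})+\sum_{j\in\mathcal N_i}\nabla_{x_i}\tilde L_j(p_j,x_{\mathcal N_j})+\rho(x_i'-x_i),\\
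0&=\tilde g_i(x_i',x_{\mathcal N_i})-\beta^{-1}(\nu_i'-\nu_i).
\end{aligned}\tag{22}
$$

The Jacobian $G$ of this system with respect to $p'$ at $(p^*,p^*)$ is block diagonal over the agents, with blocks

$$
\begin{bmatrix}H_i+\rho I&A_i^\top\\ A_i&-\beta^{-1}I\end{bmatrix},\qquad H_i:=\nabla^2_{x_ix_i}\tilde L_i\succeq\nabla^2_{x_ix_i}L_i,\qquad A_i:=\nabla_{x_i}\tilde g_i.
$$

The Schur complement $H_i+\rho I+\beta A_i^\top A_i$ is positive definite, and it is the Hessian of (9) at this point. Hence $G$ is nonsingular. By the implicit function theorem, (22) defines near $p^*$ a twice continuously differentiable map $p'=\Phi(p)$ whose primal components are strict local minimizers of (9).

For $p'=p$, the right-hand side of (22) equals $\nabla\tilde L(p)$. This has two consequences. First, with $J(p):=\nabla\Phi(p)$, we have $G(I-J(p^*))=K$, as in (11). Second, every $\bar p\in\mathcal S$ near $p^*$ is a fixed point of $\Phi$. Differentiating along $\mathcal S$ gives $J(\bar p)z=z$ for $z\in\mathcal Z$, and Taylor's theorem gives (14) uniformly in $\bar p$, with $\bar J=J(\bar p)$.

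*The polynomial.* Each $J(\bar p)$ induces a linear map $\hat J(\bar p)$ on the quotient of the $(x,\nu)$-space by $\mathcal Z$. This quotient has dimension $n+\operatorname{rank}A\le m$.

We claim that $1$ is not an eigenvalue of $\hat J(p^*)$. Suppose that $(I-J(p^*))v=z\in\mathcal Z$. Then $Kv=Gz$. Since $K$ is symmetric, $Kz=0$ and $z$ has no primal component,

$$
0=z^\top Kv=z^\top Gz=-\beta^{-1}\|z\|_2^2.
$$

Hence $z=0$ and $v\in\ker K=\mathcal Z$, which proves the claim.

Let $\pi_{\bar p}$ be the characteristic polynomial of $\hat J(\bar p)$. It depends continuously on $\bar p$, and $\pi_{p^*}(1)\ne0$. For all $\bar p\in\mathcal S$ near $p^*$, the polynomial $a:=\pi_{\bar p}/\pi_{\bar p}(1)$ therefore lies in one set $\mathcal C_{\bar R}$. By the Cayley-Hamilton theorem, $a(\hat J(\bar p))=0$, which means $\operatorname{range}a(J(\bar p))\subset\mathcal Z$. This establishes (15).

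*The limit.* Apply Lemma 3 with $\delta<\bar\tau$. It gives (16), (17) and a limit $p^\infty\in\mathcal S\cap\mathcal B_\delta(p^*)$, so $x^\infty=x^*$. The multipliers in the sets $\mathcal W_i$ are positive at $p^\infty$ and belong to active constraints. All other inequality multipliers are zero. The gradient of the penalty vanishes at $x^*$, so $\nabla_xL(p^\infty)=0$. Thus $p^\infty$ is a KKT point of (1). ∎

### C. Proof of Theorem 3

We use a resisting oracle [22] on a sequence of shrinking scales. In part ii), each scale carries a chain that alternates between the agents, in the spirit of [23]. Distances in this proof are Euclidean, which affects only the constant $C$.

*Common construction.* Let $f^0$ be the total cost with all admissible functions equal to zero. We define $f^{s+1}=f^s+\omega_s$ with

$$
\omega_s(x)=\delta_sw_s^3\,\psi_s\Big(\frac{x-\bar x^s}{w_s}\Big),\qquad\delta_s=\frac{2^{-s-3}}\Psi,\qquad w_0=\min\Big\{r,\frac12\Big\}.
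$$

Here $\bar x^s$ is the minimizer of $f^s$, so $\bar x^0=0$. The constant $\Psi\ge1$ bounds the derivatives of orders zero to three of all the smooth functions $\psi_s$ chosen below. We will ensure that

$$
w_{s+1}\le w_s/2,\qquad\|\bar x^{s+1}-\bar x^s\|_2\le w_s/8. \tag{23}
$$

Since $\Psi\sum_s\delta_s=1/4$, the series $\sum_s\omega_s$ converges uniformly together with three derivatives. Every $f^s$ and the limit $f$ belong to the respective class.

We repeatedly use the following fact. Adding a term that vanishes with its first three derivatives at a query point does not change the answer to that query. For minimization queries, this holds because the minimized function is strongly convex, so that its minimizer is determined by stationarity.

*Construction for i).* Let $i_s=0$ for even $s$ and $i_s=D$ for odd $s$. Fix a smooth function $\psi$ with support in $(-1,1)$ and $\psi(t)=t$ for $|t|\le1/2$. Take $\psi_s(\xi)=u_s\psi(\xi_{i_s})$ with $u_s\in[0,1]$, assign $\omega_s$ to $\varphi_{i_s}$, and set

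$$
w_{s+1}=\frac{10^{-D-1}\,\delta_sw_s^2}{4(Q+1)D(s+1)}. \tag{24}
$$

We maintain the following property, which is vacuous for $s=0$.

$(\mathrm P_s)$ In the run on $f^s$, all query points and estimates of agent $i_s$ in the first $sD$ rounds have distance at least $w_s$ from $\bar x^s_{i_s}$.

Assume $(\mathrm P_s)$. Adding $\omega_s$ leaves the first $sD$ rounds unchanged. Information travels one edge per round, so the query points and estimates of agent $i_{s+1}$ in the first $(s+1)D$ rounds do not depend on $u_s$. There are at most $(Q+1)D(s+1)$ of them.

At every point, the Hessian $H$ of $f^s$ has diagonal entries in $[3/4,5/4]$, entries $-1/8$ along the path, and zeros elsewhere. Hence $\|H^{-1}\|_2\le2$. The Neumann series of $H^{-1}$ about the diagonal has nonnegative terms, so

$$
[H^{-1}]_{0D}\ge(4/5)^{D+1}\,8^{-D}\ge10^{-D-1}.
$$

For $u\in[0,1]$, let $x(u)$ solve $\nabla f^s(x)=-u\delta_sw_s^2\,\mathbf e_{i_s}$, where $\mathbf e_j$ is the $j$-th unit vector. Then $x'(u)=-\delta_sw_s^2H^{-1}\mathbf e_{i_s}$, so

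$$
\|x(u)-\bar x^s\|_2\le2\delta_sw_s^2\le w_s/8.
$$

The function $\omega_s$ is affine in this region, so $x(u_s)$ is the minimizer of $f^{s+1}$. As $u$ varies, component $i_{s+1}$ of $x(u)$ sweeps an interval of length at least $10^{-D-1}\delta_sw_s^2$. By (24), the intervals of radius $w_{s+1}$ around the points of agent $i_{s+1}$ cover at most half of this length. Some $u_s$ therefore gives $(\mathrm P_{s+1})$, and (23) holds.

*Construction for ii).* We maintain the following property, which holds for $s=0$.

$(\mathrm P_s)$ The function $f^s$ is quadratic on the ball of radius $w_s$ about $\bar x^s$. In the run on $f^s$, the first $sN$ query points have distance at least $w_s$ from $\bar x^s$.

Assume $(\mathrm P_s)$, and let $H$ be the Hessian on this ball, so that $\frac34I\preceq H\preceq\frac54I$. Fix a smooth function $\chi$ with support in the open unit ball and $\chi(\xi)=1$ for $\|\xi\|_2\le1/2$. With $k:=2N+1$, take

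$$
\psi_s(\xi)=-\chi(\xi)\Big(z_1+\sum_{j=1}^{k-1}z_jz_{j+1}\Big),\qquad z_j:=u_j^\top\xi. \tag{25}
$$

The vector $u_j$ is supported on block 1 for odd $j$ and on block 2 for even $j$. We require $U^\top H^{-1}U=I$ for $U=[u_1,\dots,u_k]$. Then $\|u_j\|_2\le2$, so a single $\Psi$ depending only on $N$ bounds the derivatives of (25) and of all truncations of its sum. Adding $\omega_s$ leaves the first $sN$ answers unchanged.

We choose $u_1,u_2,\dots$ in order while answering the next $N$ queries. Each new vector is taken orthogonal to $x-\bar x^s$ for every point $x$ recorded so far in this stage. Together with $H^{-1}$-orthogonality to the earlier vectors, this imposes at most $3N$ homogeneous linear conditions in a block of dimension $3N+1$. A suitable normalized vector therefore exists.

- For a gradient query at $x$, record $x$ and then fix the next vector $u_j$. All $z_l$ with $l\ge j$ vanish at $x$, so the answer depends only on $u_1,\dots,u_j$.
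- For a minimization over block $i$, fix one or two further vectors so that the last one, $u_j$, lies in block $i$. Answer the query with the terms $z_lz_{l+1}$, $l\ge j$, omitted from (25), and record the resulting point $x$. The omitted terms vanish at $x$. Their gradient there is a multiple of $u_{j+1}$, which has no component in block $i$. The answer is thus also correct for (25).

At most $2N$ vectors are used in this way. After the remaining ones are fixed, $z_k=0$ holds at all $N$ recorded points.

Let $\gamma:=\delta_sw_s\le1/16$, and let $\Theta$ be the adjacency matrix of a path with $k$ vertices. Write $\xi=(x-\bar x^s)/w_s$. For $\|\xi\|_2<1/2$, stationarity of $f^{s+1}$ reads

$$
H\xi=\gamma U(\mathbf e_1+\Theta U^\top\xi).
$$

This equation is solved by $\xi=H^{-1}U\hat z$ with $\hat z=\gamma(I-\gamma\Theta)^{-1}\mathbf e_1$, and then $U^\top\xi=\hat z$. Since $\xi^\top H\xi=\|\hat z\|_2^2\le14^{-2}$, we have $\|\xi\|_2\le1/8$. This point is therefore the minimizer $\bar x^{s+1}$.

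The Neumann series gives $\hat z_k\ge\gamma^k$. Hence each recorded point has distance at least

$$
w_{s+1}:=\tfrac12\,w_s(\delta_sw_s)^{2N+1} \tag{26}
$$

from $\bar x^{s+1}$. The earlier query points have distance at least $7w_s/8$ from it. The ball of radius $w_{s+1}$ about $\bar x^{s+1}$ lies in the region $\|\xi\|_2\le1/2$, where $f^{s+1}$ is quadratic. This proves $(\mathrm P_{s+1})$ and (23).

*Passage to the limit.* Put $(T,b)=(D,2)$ in case i) and $(T,b)=(N,2N+2)$ in case ii). By (23) and uniform convergence of the gradients, $\bar x^s$ converges to the minimizer $x^*$ of $f$, and $\|x^*-\bar x^s\|_2\le w_s/4$. In particular, $\|x^*\|\le r$.

For $t\ge s$, the runs on $f^t$ and $f^s$ agree for $sT$ rounds or queries. By $(\mathrm P_t)$, the term $\omega_t$ vanishes with its derivatives wherever it is queried during this time. The run on $f$ therefore agrees with the run on $f^s$ for the same time. With $s=\lceil q/T\rceil$, property $(\mathrm P_s)$ gives

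$$
\|x^q-x^*\|_2\ge\tfrac34w_s.
$$

Finally, (24) and (26) give $\log(1/w_{s+1})\le b\log(1/w_s)+C'(s+1)$ for a constant $C'$. Dividing by $b^{s+1}$ and summing shows that $\log(1/w_s)=O(b^s)$, which proves both statements. ∎
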